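# When Do Functional Critics Suffice for Exploration? A Characterization via Posterior Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

A functional critic represents the action values of every policy. We determine when this representation alone permits exploration with polynomially many episodes, without Bellman completeness, a simulator, or exploratory data. The obstacle turns out to be ties. We introduce an *isolation coefficient*, which counts reachable regions where one candidate critic says the action matters and the other candidates say it does not. For an arbitrary nonlinear critic class, posterior sampling gated by an ensemble vote has sample complexity polynomial in this coefficient, the horizon, the number of actions, the log-size of the class, and the inverse accuracy. A converse yields a necessary and sufficient condition. A parametric class of action-gap functions that is closed under rescaling is polynomially learnable, with inverse-polynomial tolerance to mis&#8203;specification, exactly when its star number at zero is polynomial. If no state has all its actions tied, every realizable parametric functional critic suffices, including neural ones, even when the gaps are exponentially small. The results are statistical and do not bound running time.

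## 1 Introduction

Bai et al. (2025) propose functional critics $Q(\pi,s,a)$ as a common basis for stable off-policy learning and for exploration. Their convergence theory assumes linear features and Bellman completeness, and it concerns stationary points. Their exploration method samples from an ensemble of neural critics and has no guarantee. This leaves a basic question: *for which critic classes does representing the values of all policies make a near-optimal policy learnable?*

Two facts frame the question. Linear critics with known features suffice (Weisz et al., 2023). Yet a small critic class need not suffice, since it can represent every policy in a binary tree with one hidden rewarding leaf.

**Ties.** In that tree, each hypothesis says that actions matter along its own path and are tied elsewhere. We show that this pattern accounts for all of the difficulty, up to polynomial factors. The rule by which a critic ranks actions may be arbitrary. What counts is how the sets of untied states overlap across critics.

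**Posterior sampling with a vote.** Our actor follows one critic drawn from the posterior, but only at states where a small fraction of an ensemble agrees that the action matters. The ensemble need not agree on which action is best. Where two hypotheses both see a gap, their functional critics can both predict visits to that state. This lets us transfer a plan from a sampled environment to the true one.

**Contributions.**

1. **Exploration with nonlinear functional critics.** Theorem 1 gives a polynomial sample bound under bounded isolation, for every prior and in the worst case.
2. **A characterization.** Theorems 2 and 3 identify exactly which parametric classes of action gaps are polynomially learnable.
3. **A separation from ordinary critics.** Without ties, every realizable parametric functional critic suffices. Representing only the optimal policy's values can still require exponentially many episodes.

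## 2 Preliminaries

**MDP and Feedback.** The state space $\mathcal S$ consists of finite disjoint layers $\mathcal S_1,\dots,\mathcal S_H$ of arbitrary size. There are $A\ge2$ actions, including a reference action $0$. The policy $\pi_0$ always plays $0$.

An MDP $M$ specifies an initial distribution, transitions, and nonnegative mean rewards whose sum along any path is at most one. In each episode the learner sees the states, the actions, and a bit $Y$ whose conditional mean is the total mean reward. It needs no other reward feedback.

We write $J_M(\pi)$ for the expected return and $J_M^\star$ for its maximum. We write $d_h^{M,\pi}$ for the law of $s_h$, and $d_h^{M,\pi}(\phi)$ for the expectation of $\phi(s_h)$. The performance difference identity (Kakade and Langford, 2002) holds for any reward function:

$$
J(\pi)-J(\sigma)=\sum_{h=1}^H\mathbb E^{\pi}\big[Q^\sigma(s_h,a_h)-V^\sigma(s_h)\big].\tag{1}
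$$

**Functional Critics and Action Gaps.** An actor only needs to compare actions, so we work with the gap functions

$$
G^\pi(s,a):=Q^\pi(s,a)-Q^\pi(s,0),\qquad G^\star(s,a):=Q^\star(s,a)-Q^\star(s,0).
$$

Let $\mathcal F$ be the class of $[-1,1]$-valued gap functions that the critic can output as its weights and its policy input vary. Write $\|f\|(s):=\max_a|f(s,a)|$.

**Posterior Sampling.** A prior on a set $\mathcal M$ of MDPs induces a posterior on any function of $M$. Our algorithm uses only the posterior of one critic, defined below.

## 3 Methodology

Section 3.1 states the assumption and defines isolation. Section 3.2 gives the algorithm, and Section 3.3 gives its guarantee. Complete proofs are in Appendix A.

### 3.1 Nonlinear Function Approximation Setup

**Assumption 1 (Functional Realizability).** For every $M\in\mathcal M$, every randomized Markov policy $\pi$, and every layer $h$, some $f\in\mathcal F$ satisfies $|f-G^\pi|\le\zeta$ at all state-action pairs of layer $h$.

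In this section $\mathcal F$ is finite. An infinite class is replaced by a sup-norm net of its own members, and the radius is added to $\zeta$. We call a class *parametric* if its log-covering number at radius $\zeta$ is polynomial in a size parameter and $\log(1/\zeta)$.

For example, the architecture $E_{\rm joint}(E_{\rm act}(\pi),E_{\rm sa}(s,a))$ of Bai et al. (2025) is parametric when its inputs, weights and policy embeddings are bounded. The actor encoder may be an arbitrary unknown map.

For each $M$, fix approximations of $G^\star$ from $\mathcal F$, one per layer, and call the resulting function $\theta_M$. Given thresholds $0<\kappa\le\Delta\le1$, define

$$
D_\theta:=\{s:\|\theta\|(s)\ge\Delta\}\ \subseteq\ R_\theta:=\{s:\|\theta\|(s)\ge\kappa\},\qquad R_M:=R_{\theta_M}.
$$

**Definition 1 (Isolation Coefficient).**

$$
\mathcal I(\Delta,\kappa):=\sup\ \sum_{l=1}^m\max_\pi\, d_h^{M,\pi}\Big(D_{\theta_l}\setminus\bigcup_{l'\ne l}R_{\theta_{l'}}\Big).
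$$

The supremum is over $M\in\mathcal M$, layers $h$, and finite lists $\theta_1,\dots,\theta_m$ from $\{\theta_{M'}:M'\in\mathcal M\}$.

**Definition 2 (Star Number at Zero).** Let $\mathfrak s_{\mathcal F}(\Delta,\kappa)$ be the largest $m$ for which there are points $s_1,\dots,s_m$ and $f_1,\dots,f_m\in\mathcal F$ with

$$
\|f_l\|(s_l)\ge\Delta\quad\text{and}\quad\|f_{l'}\|(s_l)<\kappa\ \text{ for all }l'\ne l .
$$

### 3.2 Gated Posterior Sampling

---
**Algorithm 1: Gated Posterior Sampling**

**Input:** a prior, thresholds $\Delta,\kappa,\tau$, and integers $N,T,n$.

*Collecting batch $i$* means the following. For each layer $h$ and action $a$, run $n$ episodes of *experiment* $(i,h,a)$: follow $\pi_i$ before step $h$, play $a$ at step $h$, and play $0$ afterwards.

1. Collect batch $0$.
2. For $t=1,\dots,T$:
   - Independently draw a *leader* $\theta'$, and $N$ *voters* per layer, from the posterior of $\theta_M$.
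   - For $s\in\mathcal S_h$, let $\hat w(s)$ be the fraction of layer-$h$ voters $\theta$ with $s\in R_\theta$.
   - Set $W=D_{\theta'}\cap\{\hat w\ge\tau\}$.
   - Set $\pi_t(s)=\arg\max_a\theta'(s,a)$ on $W$, with a fixed tie-breaking rule, and $\pi_t(s)=0$ elsewhere.
   - Collect batch $t$.
3. **Return** $\hat\pi=\pi_t$ for $t$ uniform in $\{1,\dots,T\}$.
---

### 3.3 Global Optimality under Bounded Isolation

**Theorem 1 (Exploration with Functional Critics).** Let $\epsilon\in(0,1)$ and $I\ge\max\{1,\mathcal I(\Delta,\kappa)\}$. There is a universal polynomial $P=P(I,A,H,\log|\mathcal F|,1/\epsilon)$ such that the following statements hold whenever Assumption 1 holds with $\zeta\le\kappa/P$.

1. For every prior on $\mathcal M$, Algorithm 1 with the parameters of Appendix A uses at most $P$ episodes and satisfies
$$
\mathbb E\big[J_M^\star-J_M(\hat\pi)\big]\le H\Delta+\epsilon .
$$
2. Some randomized learner satisfies the same bounds for every fixed $M\in\mathcal M$.

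There is no dependence on the number of states. The threshold $\kappa$ enters only through $I$ and the required precision of $\mathcal F$. For an exactly realizable parametric class, that precision costs only a power of $\log(1/\kappa)$.

**Proposition 1 (Bounds on Isolation).** We always have $\mathcal I\le\mathfrak s_{\mathcal F}$. In addition:

- **(a) No ties.** If $\zeta\le\kappa$ and $\|G^\star\|(s)\ge2\kappa$ for every $s$ and every $M\in\mathcal M$, then $\mathcal I\le1$.
- **(b) Simple magnitudes.** Suppose each $f\in\mathcal F$ satisfies $\|\ell_f\|\le\|f\|\le B\|\ell_f\|$ for some $\ell_f$ in a fixed $d$-dimensional function space. Then $\mathcal I(\Delta,\Delta/(Bd))\le d$.
- **(c) Coverability.** $\mathcal I\le\sup_{M,h}\sum_s\max_\pi d_h^{M,\pi}(s)$.

Part (a) applies to every parametric class, including deep networks and linear critics whose features must be selected from a finite set. It does not require a unique optimal action.

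Part (b) leaves unrestricted both the ranking of actions and the dynamics within reward-free regions. The eluder dimension and the coverability coefficient can therefore both be exponential while $\mathcal I\le1$.

**Proof Outline.** An auxiliary reward has realizable gaps in $M$ if it is supported on $R_M$. For the true model $M$ and a posterior sample $M'$, we construct a single sequence of regression targets that is realizable in both. The two models must then approximately agree on visits to $R_M\cap R_{M'}$. The vote makes this intersection large enough on average. Finally, bounded isolation implies that the vote seldom overrules the leader in the leader's own model.

## 4 Which Functional Critics Suffice for Exploration?

To compare classes independently of any one environment, let $\mathcal F$ consist of functions of a context $x$ and an action. Each state carries a known context. We assume $f(x,0)=0$. We also assume that $\mathcal F$ is *balanced*, meaning that $cf\in\mathcal F$ whenever $f\in\mathcal F$ and $|c|\le1$.

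**Theorem 2 (Lower Bound).** Let $H\ge2$ and suppose $\mathfrak s_{\mathcal F}(\Delta,\kappa)\ge2^{H-1}$. There is a family of horizon-$H$ MDPs satisfying Assumption 1 with $\zeta=\kappa$ on which every learner using at most $2^H/(4\Delta)$ episodes has worst-case expected suboptimality at least $\Delta/2$.

Consider balanced parametric classes $\mathcal F_d$, with size parameter $d$ and at most $\mathrm{poly}(d)$ actions. Call them *polynomially learnable* if some constant $c$ has the following property. For every $d,H,\epsilon$ and every state space with contexts, put $q=(2dH/\epsilon)^c$. Then some learner uses $q$ episodes and has expected suboptimality at most $\epsilon$ in every MDP satisfying Assumption 1 with $\zeta=1/q$.

**Theorem 3 (Characterization).** The classes $\mathcal F_d$ are polynomially learnable if and only if there is a constant $c\ge1$ such that, for all $d$ and all $\Delta\in(0,1]$,

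$$
\mathfrak s_{\mathcal F_d}\big(\Delta,(\Delta/2d)^c\big)\le(2d/\Delta)^c .
$$

Thus learnability depends only on the magnitudes $\|f\|(x)$. The next statement shows that the policy input of the critic is essential.

**Proposition 2 (Ordinary Critics Do Not Suffice).** For $H\ge2$, there are $2^H$ MDPs with three actions and $\|G^\star\|\ge1/(2H)$ everywhere on which every learner using at most $2^{H-2}$ episodes has worst-case expected suboptimality at least $1/4$.

These MDPs have no ties, and their optimal action values lie in a class of log-size $O(H)$.

## 5 Related Work

### 5.1 Policy-Conditioned Values and All-Policy Realizability

Policy-conditioned critics go back to Harb et al. (2020) and Faccio et al. (2021). Bai et al. (2025) connect them to posterior sampling.

The closest theorem to ours is that of Weisz et al. (2023), who prove polynomial online sample complexity for known linear features. We borrow two ideas from them. States with small action gaps can be skipped by a default action, and functions dominated by the action gap have realizable backups. Our Lemma 1 is the nonlinear form of the second idea. Their bound is independent of $A$, which is impossible in our generality already for bandits.

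Mhammedi (2024) gives an oracle-efficient linear method. Ke et al. (2026) treat deterministic transitions, including classes of bounded eluder dimension. Zheng (2026) treats offline linear learning under concentrability. We know of no earlier necessary and sufficient condition for general classes in this setting.

### 5.2 Coverage and Complexity Measures

Guarantees based on Bellman eluder dimension or coverability use Bellman completeness (Jin et al., 2021; Xie et al., 2023). Alternatives impose low-rank Bellman errors (Jiang et al., 2017) or allow resets (Mhammedi et al., 2024).

The star number is due to Hanneke and Yang (2015). Foster et al. (2021) give a real-valued version, and Li et al. (2022) compare it with the eluder dimension. We need only stars centered at zero. The hidden-leaf tree in our lower bounds is standard (Krishnamurthy et al., 2016; Du et al., 2020).

### 5.3 Posterior Sampling

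Osband et al. (2013) analyze posterior sampling over models, and Goo and Hong (2026) obtain its minimax leading regret under arbitrary priors. Dann et al. (2021) analyze model-free posterior sampling under completeness. Our entropy argument follows Russo and Van Roy (2016). The passage from Bayesian to worst-case bounds follows Bubeck et al. (2015).

## 6 Conclusion

A realizable functional critic supports sample-efficient exploration unless many candidate critics place their important decisions in separate regions. For balanced parametric gap classes, this condition is exact up to polynomial factors. Three questions remain.

- **Computation.** Algorithm 1 uses exact posterior samples, and the worst-case learner comes from duality.
- **Rates.** The degree of our polynomial is very large, and we have not optimized it.
- **Other assumptions.** We require realizability for all randomized Markov policies in an episodic model. Our converse concerns gap classes, and a model of absolute action values may carry additional information.

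## Appendix A: Proofs for Section 3

### A.1 Parameters

Let $\mathcal G$ consist of $\mathcal F$ and all functions $2(f-f')/\kappa$ with $f,f'\in\mathcal F$, clipped to $[-1,1]$. Set $b=\lceil H\log_2(2|\mathcal F|^2)\rceil$, so that $|\mathcal G|^H\le2^b$. For a sufficiently small absolute constant $c_0$, put

$$
\lambda=\frac{c_0\epsilon}{H^2},\qquad
\tau=\frac{\lambda^7}{AbI^3},\qquad
\alpha=\frac{\lambda\tau^2}{H^2},\qquad
\xi=\frac{\alpha}{8H},\qquad
\eta=\frac{\alpha^5}{Ab}.
$$

Let $N=\lceil\alpha^{-2}\rceil$ and $T=\lceil b\alpha^{-2}\rceil$. We require $\zeta\le\kappa\xi/4$. The batch size $n$ is fixed in Section A.3. All constants in $O(\cdot)$ are absolute.

### A.2 Two Consequences of Realizability

A *payoff admissible for $M$* is either $X=Y$, or $X=\beta(s_k)$ for a function $\beta:\mathcal S_k\to[0,1]$ supported on $R_M$. The second kind corresponds to a reward of $\beta$ at layer $k$ and zero elsewhere. Write $G^\sigma[X]$ for the gap function of policy $\sigma$ under payoff $X$.

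**Lemma 1 (Auxiliary Rewards).** If $X$ is admissible for $M$, then on each layer $G^\sigma[X]$ is within $\xi$ of a member of $\mathcal G$, for every policy $\sigma$.

*Proof.* For $X=Y$ this is Assumption 1. Let $X=\beta(s_k)$. On layers $j\ge k$ the gap is zero, and $0\in\mathcal G$.

Put $\omega(s)=\max_aQ^\star(s,a)-\min_aQ^\star(s,a)$. On $R_M$ we have $\omega\ge\kappa-\zeta\ge\kappa/2$. Let $\sigma^+$ and $\sigma^-$ follow $\sigma$ before layer $k$ and act optimally after it. At layer $k$, let $\sigma^-$ play a minimizer of $Q^\star$. Let $\sigma^+$ play a maximizer with probability $\kappa\beta/(2\omega)$, and a minimizer otherwise. Here and below, $0/0=0$.

Their values differ by $\kappa\beta/2$ on $\mathcal S_k$. On earlier layers, therefore, $G^\sigma[X]=2(G^{\sigma^+}-G^{\sigma^-})/\kappa$. Assumption 1 gives error at most $4\zeta/\kappa\le\xi$, and clipping cannot increase it. ∎

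**Lemma 2 (Untied States Are Approximately Coverable).** For any $M\in\mathcal M$, layer $h$, and policies $\sigma_1,\dots,\sigma_L$,

$$
\sum_{s\in R_M\cap\mathcal S_h}\max_{i\le L}d_h^{M,\sigma_i}(s)\le7\sqrt{bL}+2LH\xi .
$$

*Proof.* Partition $R_M\cap\mathcal S_h$ into $F_1,\dots,F_L$ according to a maximizing index. Draw independent uniform signs $e_i$, and let $F=\bigcup_{i:e_i=1}F_i$. The left side equals $2\,\mathbb E\sum_ie_i\,d_h^{M,\sigma_i}(F)$.

By (1) and Lemma 1, applied to $\pi_0$ and the payoff $\mathbf 1_F(s_h)$, there are $f_1,\dots,f_H\in\mathcal G$ depending on $F$ such that

$$
\big|d_h^{M,\sigma_i}(F)-d_h^{M,\pi_0}(F)-v_i\big|\le H\xi,
\qquad v_i:=\sum_j\mathbb E^{M,\sigma_i}f_j(s_j,a_j).
$$

The vector $v$ lies in $[-2,2]^L$ and takes at most $2^b$ values. The maximal inequality for sub-Gaussian variables gives $\mathbb E\sum_ie_iv_i\le3\sqrt{bL}$. Also, $\mathbb E\sum_ie_i\,d_h^{M,\pi_0}(F)\le1/2$. The left side is thus at most $1+6\sqrt{bL}+2LH\xi$. ∎

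### A.3 One Round of Posterior Sampling

**Notations.** From now on, $\mathbb E$ also averages over a uniform round $t\in\{1,\dots,T\}$, and $\pi=\pi_t$. Let $\mathcal H$ be the history before round $t$. Generate the leader as $\theta'=\theta_{M'}$, where $M'$ is a posterior sample given $\mathcal H$.

Let $\mathcal H^+$ consist of $\mathcal H$, $M'$, the voters, and batch $t$. Let $M''$ be a posterior sample given $\mathcal H^+$, conditionally independent of $M$. Then

$$
(M',\mathcal H)\overset d=(M,\mathcal H),\qquad(M'',\mathcal H^+)\overset d=(M,\mathcal H^+).\tag{2}
$$

**Posterior Probabilities.** Put $w(s)=\Pr(s\in R_M\mid\mathcal H)$ and $w^+(s)=\Pr(s\in R_M\mid\mathcal H^+)$. The entropy of $\theta_M$ is at most $b$. The chain rule for mutual information and Pinsker's inequality give

$$
\mathbb E\max_s|w^+(s)-w(s)|\le\sqrt{b/(2T)}\le\alpha.\tag{3}
$$

Let $\mu$ be a random distribution on $\mathcal S_h$ that is conditionally independent of the layer-$h$ voters given $\mathcal H$. The variance bound for an average gives

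$$
\mathbb E\,\mu(|\hat w-w|)\le N^{-1/2}\le\alpha.\tag{4}
$$

This applies to $\mu=d_h^{M,\pi}$, which uses only the voters of earlier layers.

**Tests.** Let $\mathcal E$ be the family of unions, within one layer $h$, of at most $1/\alpha$ sets of the form

$$
\{s\in\mathcal S_h:\|f-f'\|(s)>y\},\qquad f,f'\in\mathcal G,\quad y\in\{\alpha,\lambda\}.
$$

We compare empirical and true means only for the following functions of an episode:

- indicators that $s_h$ lies in $E$, in $E\cap R_\theta$, or in $D_{\theta'}\setminus W$, where $E\in\mathcal E$;
- the functions $Z_0$, $\mathbf 1_F(s_j)Z_j$ and $\mathbf 1_F(s_j)(f(s_j,a)\pm\xi)$ in the proof of Lemma 4.

Each is given by a fixed formula. Its arguments are the leader, the voters, one further critic $\theta$, at most $H+1$ sets from $\mathcal E$, at most $2H$ members of $\mathcal G$, and a bounded number of indices.

Let $\Phi$ be the family obtained as these arguments range over all possible values. It is deterministic, its members are bounded by $H+2$, and $\log|\Phi|=O(bN+\log(HA))$. Set

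$$
n=\Big\lceil2(H+2)^2\eta^{-2}\ln\big(2(T+1)HA|\Phi|/\eta\big)\Big\rceil .
$$

The total number of episodes, $(T+1)HAn$, is polynomial as claimed.

A model *fits* a batch if, in each of its experiments, the model's expectation of every member of $\Phi$ is within $\eta$ of the empirical mean. By Hoeffding's inequality, $M$ fits all batches with probability at least $1-\eta$. By (2), the same holds for $M'$ on batches $i<t$, and for $M''$ on batches $i\le t$.

Let $\hat d_{i,h}$ be the empirical law of $s_h$ in experiment $(i,h,0)$. A random set $E\subseteq\mathcal S_h$ is *$p$-rare* if $\mathbb E[\hat d_{i,h}(E)\mid t]\le p$ for all $i<t$.

**Lemma 3 (Rare Sets Stay Rare).** Let $E\in\mathcal E$ be a $p$-rare subset of $\mathcal S_h$ determined by $(M,\mathcal H^+)$. For every $x\in[\alpha,1]$,

$$
\mathbb E\,d_h^{M,\pi}(w\mathbf 1_E)=O\big(x+b(p+\eta)/x^2\big).\tag{5}
$$

In particular, if $p=O(\alpha^3/b)$, then

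$$
\mathbb E\,d_h^{M,\pi}(E\cap W)=O(\alpha/\tau).\tag{6}
$$

*Proof.* We first pass to a model in which the states in question are untied. By (3) and the definition of $M''$,

$$
\mathbb E\,d_h^{M,\pi}(w\mathbf 1_E)
\le\alpha+\mathbb E\,d_h^{M,\pi}(E\cap R_{M''})
\le\alpha+4\eta+\mathbb E\,d_h^{M'',\pi}(E\cap R_{M''}).
$$

The last step holds because both models fit batch $t$ with probability at least $1-2\eta$.

Split the rounds into consecutive blocks of length $L=\lceil b/x^2\rceil\le T$, allowing a shorter final block. Let $\mathcal P_t$ be the earlier rounds in the block of $t$. With an empty maximum equal to zero, define

$$
\nu_t(M)=\sum_{s\in R_M\cap\mathcal S_h}\Big(d_h^{M,\pi_t}(s)-\max_{i\in\mathcal P_t}d_h^{M,\pi_i}(s)\Big)_+ .
$$

Over one block, these terms sum to the quantity bounded in Lemma 2. There are at most $2T/L$ blocks, so $\mathbb E\nu_t(M)=O(x)$. By (2), the same bound holds for $M''$.

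For every set $E$,

$$
d_h^{M'',\pi}(E\cap R_{M''})\le\nu_t(M'')+\sum_{i\in\mathcal P_t}d_h^{M'',\pi_i}(E).
$$

Each term of the last sum has expectation at most $p+2\eta$. This proves (5). For (6), take $x=\alpha$ and use (4) with $\mathbf 1_W\le(w+|\hat w-w|)/\tau$. ∎

### A.4 Transfer between the Sampled and True Models

Call a set $\{s\in\mathcal S_h:\|f-f'\|(s)>\alpha\}$, with $f,f'\in\mathcal G$, a *blind spot* if its $\hat d_{i,h}$-mass is at most $24A\eta/\alpha$ for every $i<t$.

For the analysis, we construct a policy $\tilde\pi$ and sets $B_h$ in the order $h=1,\dots,H$. Start with $B_h=\varnothing$. While some blind spot $E\subseteq\mathcal S_h$ has $d_h^{M',\tilde\pi}(E\setminus B_h)>\alpha$, add the first such set to $B_h$. Then let $\tilde\pi$ play $0$ on $B_h$ and agree with $\pi$ on the rest of the layer.

There are at most $1/\alpha$ additions. Hence $B_h$ belongs to $\mathcal E$ and is $(24\alpha^3/b)$-rare, and

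$$
d_h^{M',\tilde\pi}(E\setminus B_h)\le\alpha\quad\text{for every blind spot }E\subseteq\mathcal S_h.\tag{7}
$$

The law $d_h^{M',\tilde\pi}$ depends only on $\mathcal H$, $M'$ and the voters of earlier layers, so (4) applies to it.

The policies $\pi$ and $\tilde\pi$ differ only on the sets $W\cap B_h$. Coupling their episodes in $M$ and using (6) gives

$$
\mathbb E\,\mathrm{TV}\big(\mathbb P^{M,\pi},\mathbb P^{M,\tilde\pi}\big)=O(H\alpha/\tau).\tag{8}
$$

For a set $E\in\mathcal E$ in layer $h$ that is determined by $\mathcal H$, $M'$ and the voters, define

$$
\beta_E(s)=\begin{cases}\tau/\hat w(s),&s\in E\cap W\cap R_M,\\0,&\text{otherwise.}\end{cases}
$$

This function takes values in $[0,1]$. Since $W\subseteq R_{M'}$, it is admissible for both $M$ and $M'$.

**Lemma 4 (Transfer of Shared Payoffs).** For $X=Y$ or $X=\beta_E(s_h)$,

$$
\mathbb E\,\big|\mathbb E^{M,\pi}X-\mathbb E^{M',\tilde\pi}X\big|=O(H^2\alpha/\tau)=O(\lambda\tau).
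$$

*Proof.* **Step 1: targets realizable in both models.** We construct $u_j:\mathcal S_j\to[-1,1]$ for $j=H,\dots,1$. Put

$$
Z_j=X+\sum_{k>j}u_k(s_k),\qquad0\le j\le H .
$$

Let $g_j$ and $g_j'$ be the layer-$j$ gap functions of $\pi_0$ under payoff $Z_j$, in $M$ and $M'$ respectively. We maintain the invariant that $u_k(s)$ lies between $0$ and $g_k(s,\tilde\pi(s))$, and also between $0$ and $g_k'(s,\tilde\pi(s))$.

Suppose the invariant holds for $k>j$. On those layers, let $\sigma$ play $\tilde\pi(s)$ with probability $u_k(s)/g_k(s,\tilde\pi(s))$, and $0$ otherwise. In $M$, under payoff $X$, backward induction gives

$$
V^\sigma(s)=Q^\sigma(s,0)+u_k(s)\qquad\text{on }\mathcal S_k,\ k>j.
$$

Unrolling this identity shows that $g_j=G^\sigma[X]$ on layer $j$. In particular $|g_j|\le1$. By Lemma 1, $g_j$ is within $\xi$ of some $f_j\in\mathcal G$. The same argument in $M'$ gives $f_j'\in\mathcal G$ within $\xi$ of $g_j'$.

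Define $u_j(s)$ as the point closest to zero in the interval

$$
\big[\min(f_j,f_j')-\xi,\ \max(f_j,f_j')+\xi\big],
$$

where both functions are evaluated at $(s,\tilde\pi(s))$. This interval contains both true gaps, so the invariant is preserved. The formula uses only the arguments allowed in the definition of $\Phi$.

Once all layers are constructed, $\sigma$ has expected payoff $\mathbb E^{M,\pi_0}Z_0$. By (1),

$$
\mathbb E^{M,\tilde\pi}X=\mathbb E^{M,\pi_0}Z_0+\sum_j\mathbb E^{M,\tilde\pi}\big[g_j(s_j,a_j)-u_j(s_j)\big].\tag{9}
$$

The same identity holds in $M'$ with $g_j'$.

Put $E_j=\{s\in\mathcal S_j:\|f_j-f_j'\|(s)>\alpha\}$. In either model, the residual in (9) vanishes outside $W\setminus B_j$. Its absolute value is at most $2\alpha$ outside $E_j$, and at most $1$ everywhere.

**Step 2: the disagreement sets are blind spots.** Suppose both models fit all earlier batches. This has probability at least $1-2\eta$. Fix $i<t$ and an action $a$, and let

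$$
F=\{s\in\mathcal S_j:f_j(s,a)-f_j'(s,a)>\alpha\}.
$$

In $M$, the expectations of $\mathbf 1_F(s_j)Z_j$ in experiments $(i,j,a)$ and $(i,j,0)$ differ by $d_j^{M,\pi_i}(\mathbf 1_Fg_j(\cdot,a))$, because earlier rewards cancel. The corresponding statement holds in $M'$. Therefore

$$
\begin{aligned}
4\eta&\ge d_j^{M,\pi_i}\big(\mathbf 1_Fg_j(\cdot,a)\big)-d_j^{M',\pi_i}\big(\mathbf 1_Fg_j'(\cdot,a)\big)\\
&\ge\hat d_{i,j}\big(\mathbf 1_F(f_j(\cdot,a)-\xi)\big)-\hat d_{i,j}\big(\mathbf 1_F(f_j'(\cdot,a)+\xi)\big)-2\eta\\
&\ge\tfrac\alpha2\,\hat d_{i,j}(F)-2\eta .
\end{aligned}
$$

Summing over actions and both signs gives $\hat d_{i,j}(E_j)\le24A\eta/\alpha$. Thus $E_j$ is a blind spot on this event. Unconditionally, it is $O(\alpha^3/b)$-rare.

**Step 3: combining the bounds.** On the event of Step 2, experiment $(0,1,0)$ shows that the two expectations of $Z_0$ differ by at most $2\eta$. On that event, (7) bounds the total residual in $M'$ by $3H\alpha$.

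In $M$, equations (6) and (8) give $\mathbb E\,d_j^{M,\tilde\pi}(E_j\cap W)=O(H\alpha/\tau)$. The expected total absolute residual there is $O(H^2\alpha/\tau)$.

The complementary event contributes at most $2\eta$, since $X\in[0,1]$. Subtract the two versions of (9), and use (8) to replace $\tilde\pi$ by $\pi$ in $M$. ∎

**Lemma 5 (Transfer of Visits).** If $E\in\mathcal E$ lies in layer $h$ and is determined by $\mathcal H$, $M'$ and the voters, then

$$
\mathbb E\,d_h^{M',\tilde\pi}(E\cap W)\le\mathbb E\,d_h^{M,\pi}(E\cap W)+O(\lambda).
$$

*Proof.* Given $\mathcal H$, the true model is independent of $M'$ and the voters. Averaging $\beta_E$ over $M$ therefore gives $\tau w/\hat w$ on $E\cap W$. On $W$ we have $|\tau w/\hat w-\tau|\le|w-\hat w|$, so (4) yields

$$
\mathbb E\,d_h^{M',\tilde\pi}(\beta_E)\ge\tau\,\mathbb E\,d_h^{M',\tilde\pi}(E\cap W)-\alpha .
$$

Let $s$ be the layer-$h$ state in the first episode of experiment $(t,h,0)$. Then $\mathbb E\,d_h^{M,\pi}(\beta_E)=\mathbb E\beta_E(s)$. Conditioning on $\mathcal H^+$ replaces $\mathbf 1_{R_M}(s)$ by $w^+(s)$. By (3) and (4),

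$$
\mathbb E\,d_h^{M,\pi}(\beta_E)\le\tau\,\mathbb E\,d_h^{M,\pi}(E\cap W)+2\alpha .
$$

Apply Lemma 4 and divide by $\tau$. ∎

### A.5 The Cost of the Vote

Isolation is used only in the following lemma.

**Lemma 6 (Few Overruled Decisions).** For each $k$, the set $U_k=(D_{\theta'}\setminus W)\cap\mathcal S_k$ satisfies $\mathbb E\,d_k^{M',\tilde\pi}(U_k)=O(H\lambda)$.

*Proof.* **Step 1: isolation in the true model.** Fix $\mathcal H$, $M$, a layer $j$, and $y\in(0,1)$. Draw $m=\lceil1/(2y)\rceil$ independent copies of the pair $(\theta',\pi)$. Applying Definition 1 to their leaders and averaging gives

$$
I\ge m\,\mathbb E\,d_j^{M,\pi}\big(\mathbf 1_{D_{\theta'}}(1-w)^{m-1}\big).
$$

Where $w<y$, we have $(1-w)^{m-1}\ge1/2$. Hence

$$
\mathbb E\,d_j^{M,\pi}\big(D_{\theta'}\cap\{w<y\}\big)\le4Iy.\tag{10}
$$

**Step 2: earlier experiments seldom reach $U_k$.** Given $\mathcal H$, the leader and the layer-$k$ voters are exchangeable. For each fixed $s\in\mathcal S_k$,

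$$
\Pr(s\in R_{\theta'},\ \hat w(s)<\tau\mid\mathcal H)\le\frac{\tau N+1}{N+1}\le2\tau .
$$

Apply this to the states observed in an earlier experiment, and use the fit of $M'$. For every $i<t$ and all $j,a$,

$$
\mathbb E\big[\mathbb P^{M'}_{(i,j,a)}(s_k\in U_k)\mid t\big]\le2\tau+2\eta\le4\tau.\tag{11}
$$

**Step 3: states that lead to $U_k$.** The payoff $\mathbf 1_{U_k}(s_k)$ is admissible for $M'$. Let $g_j$ be its layer-$j$ gap function under $\pi_0$ in $M'$. Choose $f_j\in\mathcal G$ within $\xi$ of $g_j$, and put $L_j=\{s\in\mathcal S_j:\|f_j\|(s)>\lambda\}$. Since $\tilde\pi$ plays $0$ outside $W$, identity (1) gives

$$
d_k^{M',\tilde\pi}(U_k)\le d_k^{M',\pi_0}(U_k)+\sum_{j<k}\Big(2\lambda+d_j^{M',\tilde\pi}(L_j\cap W)\Big).\tag{12}
$$

The first term has expectation at most $4\tau$ by (11).

From each state of $L_j$, some action followed by $\pi_0$ reaches $U_k$ in $M'$ with probability at least $\lambda/2$. Thus

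$$
d_j^{M',\pi_i}(L_j)\le\frac2\lambda\sum_a\mathbb P^{M'}_{(i,j,a)}(s_k\in U_k).
$$

By (11) and the fit of $M'$, the set $L_j$ is $O(A\tau/\lambda)$-rare. Apply (5) with $x=\lambda^2/I$. Our choice $\tau=\lambda x^3/(Ab)$ gives $\mathbb E\,d_j^{M,\pi}(w\mathbf 1_{L_j})=O(x)$.

Now use (10) with $y=\lambda/I$:

$$
\mathbb E\,d_j^{M,\pi}(L_j\cap W)\le4Iy+\frac1y\,\mathbb E\,d_j^{M,\pi}(w\mathbf 1_{L_j})=O(\lambda).
$$

Lemma 5 gives the same bound for $d_j^{M',\tilde\pi}$. Substituting into (12) completes the proof. ∎

### A.6 Proof of Theorem 1

**Bayesian Guarantee.** Consider the loss $V^\star(s)-Q^\star(s,\tilde\pi(s))$ in $M'$ at a state of layer $h$. It is at most $\Delta+\zeta$ outside $D_{\theta'}$, at most $2\zeta$ on $W\setminus B_h$, and at most $1$ elsewhere. By (1),

$$
J_{M'}^\star-J_{M'}(\tilde\pi)\le H(\Delta+2\zeta)+\sum_h\Big(d_h^{M',\tilde\pi}(B_h\cap W)+d_h^{M',\tilde\pi}(U_h)\Big).
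$$

By Lemma 5 and (6), each term involving $B_h$ has expectation $O(\lambda)$. By Lemma 6, each term involving $U_h$ has expectation $O(H\lambda)$.

Moreover, $\mathbb EJ_M^\star=\mathbb EJ_{M'}^\star$ by (2). Lemma 4 with $X=Y$ gives $\mathbb E|J_M(\pi)-J_{M'}(\tilde\pi)|=O(\lambda)$. Hence

$$
\mathbb E\big[J_M^\star-J_M(\pi)\big]\le H\Delta+O(H^2\lambda)\le H\Delta+\epsilon .
$$

**Worst-Case Guarantee.** Observations are finite and the number of episodes is fixed. There are therefore finitely many deterministic learners that output a deterministic Markov policy.

Each $M$ defines a bounded vector of their expected suboptimalities. By the Bayesian guarantee, every finite convex combination of these vectors has a coordinate of at most $H\Delta+\epsilon$. The minimax theorem, applied to their closed convex hull, gives a distribution over learners with this bound for every $M$. ∎

### A.7 Proof of Proposition 1

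The sets in Definition 1 are disjoint, which gives (c). Choosing one layer-$h$ state from each set that contains one produces a star, so $\mathcal I\le\mathfrak s_{\mathcal F}$.

In (a), every $R_{\theta_l}$ is the whole state space. All the sets are then empty unless $m=1$.

For (b), suppose there is a star of size $d+1$. Choose $a_l$ with $|\ell_{f_l}(s_l,a_l)|\ge\Delta/B$. The matrix with entries $\ell_{f_{l'}}(s_l,a_l)$ has off-diagonal entries smaller than $\Delta/(Bd)$ in absolute value. It is strictly diagonally dominant, hence invertible. But its rank is at most $d$, a contradiction. ∎

## Appendix B: Proofs for Section 4

### B.1 Proof of Theorem 2

Build a binary tree with $2^{h-1}$ states in layer $h$ and $m=2^H$ terminal leaves. Within each layer, give the states distinct contexts $x_l$ from a star $(x_l,f_l)$. At context $x_l$, action $a$ moves left with probability

$$
p_l(a)=\frac{f_l(x_l,a)-\min_{a'}f_l(x_l,a')}{\max_{a'}f_l(x_l,a')-\min_{a'}f_l(x_l,a')},
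$$

and moves right otherwise. The denominator is at least $\Delta$, because $f_l(x_l,0)=0$. Either child can be reached with probability one.

One hidden leaf pays a Bernoulli reward of mean $\Delta$, which we treat as the reward of the last action. All other rewards are zero. The optimal return is $\Delta$.

Fix a policy and a layer, and let $x_l$ be the context of the hidden leaf's ancestor in that layer. Its gap is $\pm v\,(p_l(a)-p_l(0))$ for some $v\in[0,\Delta]$. This equals $cf_l(x_l,a)$ for some $|c|\le1$. Every other state of the layer has gap zero, and $\|cf_l\|<\kappa$ there. Assumption 1 thus holds with $\zeta=\kappa$.

Choose the hidden leaf uniformly. Couple a learner using $K$ episodes with its run in the zero-reward tree. The two runs differ with probability at most $K\Delta/m$. The output of the zero-reward run reaches the hidden leaf with average probability $1/m$. The learner's expected return is therefore at most $\Delta(1+K\Delta)/m$. This is at most $\Delta/2$ when $m\ge4$ and $K\le m/(4\Delta)$. ∎

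### B.2 Proof of Theorem 3

**Sufficiency.** Take $\Delta=\epsilon/(2H)$, $\kappa=(\Delta/2d)^c$, and $I=(2d/\Delta)^c$. Replace $\mathcal F_d$ by an internal $\zeta$-net. This doubles the error in Assumption 1 and does not increase the star number.

Apply Theorem 1 with accuracy $\epsilon/2$. Its polynomial $P$ is polynomial in $d$, $H$, $1/\epsilon$ and $\log(1/\zeta)$. The requirement $2\zeta\le\kappa/P$ therefore holds for a suitable inverse-polynomial $\zeta$.

**Necessity.** Suppose the classes are learnable with exponent $c\ge1$. Put $\epsilon=\Delta/4$, and let $H\ge2$ be the least integer such that $2^H\ge4q$, where $q=(2dH/\epsilon)^c$. Both $2^H$ and $q$ are polynomial in $d/\Delta$.

The learner uses $q\le2^H/(4\Delta)$ episodes, tolerates error $1/q$, and has suboptimality below $\Delta/2$. Theorem 2 forces $\mathfrak s_{\mathcal F_d}(\Delta,1/q)<2^{H-1}$. The star number is nondecreasing in its second argument, so the stated condition follows with a larger exponent. ∎

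### B.3 Proof of Proposition 2

Use a deterministic binary tree of depth $H$. Actions $1$ and $2$ move left and right and pay $1/(2H)$. Action $0$ moves left and pays nothing. Entering one hidden leaf pays an additional $1/2$. Then $G^\star(s,1)=1/(2H)$ at every state, and $J^\star=1$.

Choose the leaf uniformly, and couple the learner with its run in the tree without the additional reward. After $K$ episodes the runs differ with probability at most $K/2^H$. The expected return is thus at most $\frac12+\frac12(K+1)/2^H$, which is at most $3/4$ for $K\le2^{H-2}$. ∎

## References

- Bai, Han, Wen, Xu and Zhou (2025). Functional critics for off-policy actor-critic: From stability to exploration. arXiv:2509.22964.
- Bubeck, Dekel, Koren and Peres (2015). Bandit convex optimization: $\sqrt T$ regret in one dimension. COLT.
- Dann, Mohri, Zhang and Zimmert (2021). A provably efficient model-free posterior sampling method for episodic reinforcement learning. NeurIPS.
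- Du, Kakade, Wang and Yang (2020). Is a good representation sufficient for sample efficient reinforcement learning? ICLR.
- Faccio, Kirsch and Schmidhuber (2021). Parameter-based value functions. ICLR.
- Foster, Rakhlin, Simchi-Levi and Xu (2021). Instance-dependent complexity of contextual bandits and reinforcement learning: A disagreement-based perspective. COLT.
- Goo and Hong (2026). Minimax-optimality of posterior sampling for reinforcement learning. arXiv:2609.33246.
- Hanneke and Yang (2015). Minimax analysis of active learning. JMLR.
- Harb, Schaul, Precup and Bacon (2020). Policy evaluation networks. arXiv:2002.11833.
- Jiang, Krishnamurthy, Agarwal, Langford and Schapire (2017). Contextual decision processes with low Bellman rank are PAC-learnable. ICML.
- Jin, Liu and Miryoosefi (2021). Bellman eluder dimension: New rich classes of RL problems, and sample-efficient algorithms. NeurIPS.
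- Kakade and Langford (2002). Approximately optimal approximate reinforcement learning. ICML.
- Ke, Zhang and Wang (2026). Frozen policy iteration: Computationally efficient RL under linear $Q^\pi$ realizability for deterministic dynamics. arXiv:2603.00716.
- Krishnamurthy, Agarwal and Langford (2016). PAC reinforcement learning with rich observations. NeurIPS.
- Li, Kamath, Foster and Srebro (2022). Understanding the eluder dimension. NeurIPS.
- Mhammedi (2024). Sample and oracle efficient reinforcement learning for MDPs with linearly-realizable value functions. arXiv:2409.04840.
- Mhammedi, Foster and Rakhlin (2024). The power of resets in online reinforcement learning. NeurIPS.
- Osband, Russo and Van Roy (2013). (More) efficient reinforcement learning via posterior sampling. NeurIPS.
- Russo and Van Roy (2016). An information-theoretic analysis of Thompson sampling. JMLR.
- Weisz, György and Szepesvári (2023). Online RL in linearly $q^\pi$-realizable MDPs is as easy as in linear MDPs if you learn what to ignore. NeurIPS.
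- Xie, Foster, Bai, Jiang and Kakade (2023). The role of coverage in online reinforcement learning. ICLR.
- Zheng (2026). Computationally efficient offline policy optimization with all-policy linear realizability. arXiv:2611.11423.
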